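# ACCELERATION OF GRADIENT PROJECTION WITH A LONG STEP, AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study the problem

$$x^*\in \operatorname{Arg\,min}\{f(x):x\in Q\},\tag{1.1}$$

where $Q\subseteq R^n$ is closed and convex, and $f$ is convex on $R^n$ with an $L$-Lipschitz gradient. The problem is assumed solvable, and $f^*=f(x^*)$. Continuous gradient projection methods are built from the mapping

$$T(x)=\pi_Q(x-\alpha\nabla f(x)),$$

where $\pi_Q$ is the projection onto $Q$ and the step $\alpha>0$ is fixed. Throughout, $K=\alpha L$.

Antipin [1] proved that the first-order method $\dot x+x=T(x)$ converges at the rate $1/t$ for every $\alpha$. He also studied a second-order method, under conditions that restrict $\alpha$, and concluded that it is the faster one. Two questions remain. Is acceleration possible for every $\alpha$? And, since any equation is speeded up by a change of time, how much of the gain survives when evaluations of $T$ are counted?

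We give a second-order system with the rate $1/t^2$ for every $\alpha$ and every feasible starting point. We then consider all deterministic methods that start in $Q$ and access the problem only through $k$ evaluations of $T$. For $K\ge1$, sets of diameter at most $D$, and unrestricted dimension, we show that the least error $\mathcal E_k$ in $f$ that such a method can guarantee satisfies

$$c(\delta)\,LD^2\,\frac{\min(k,K)^{1-\delta}}{k^2}\ \le\ \mathcal E_k\ \le\ 640\,LD^2\,\frac{\min(k,K)}{k^2}\tag{1.2}$$

for every $\delta\in(0,1)$, with $c(\delta)>0$. Thus, up to an arbitrarily small power, the optimal rate is determined in the whole range between Nesterov's rate ($K=1$) and the conditional gradient rate ($K\ge k$).

## 2. ACCELERATED CONTINUOUS METHOD OF GRADIENT PROJECTION

The idea is to keep the first-order equation, whose trajectory stays in $Q$, and to evaluate $T$ ahead of the trajectory. The shift $m$ is a smoothed velocity:

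$$\dot x+x=T(x+m),\qquad \dot m+(1+\gamma)m=\dot x,\qquad x(t_0)=x^0,\quad m(t_0)=0.\tag{2.1}$$

Here $\gamma>0$ is the friction. If it is constant and $\mu=1/(1+\gamma)$, then $w=x-m$ satisfies

$$\mu\ddot w+(1+\mu)\dot w+w=T(w+2\mu\dot w).\tag{2.2}$$

The equation $\mu\ddot x+\beta\dot x+x=T(x)$ of [1] has no shift, and its convergence is proved there for $\mu(1+\alpha L)<\beta^2$. It was studied further in [2, 3], with a bounded step and friction bounded below. The friction $3/t$ comes from [4], and a shifted argument is used in the unconstrained case in [5].

The closest work is that of Ozaslan and Jovanović [6], who consider equations of the type (2.2) with a general proximal mapping. They obtain the rate $1/t^2$ for quadratic $f$ and $\alpha<1/L$. For nonquadratic $f$ they require strong convexity, with constant $\ell$, and $\alpha L=O((\ell/L)^{1/4})$. None of these restrictions is needed for (2.1). The new element of the proof is to average $f$ over the two points $x\pm m$.

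Put

$$F=\alpha(f-f^*),\qquad E^0=4(f(x^0)-f^*)+|x^0-x^*|^2/\alpha .$$

For a point $u$, write $y=T(u)$, $v=u-y$, and $g=\nabla F(u)$. The vector $v-g$ is normal to $Q$ at $y$, so

$$\langle g,y-c\rangle\le\langle v,y-c\rangle\qquad\text{for all }c\in Q.\tag{2.3}$$

**Theorem 1.** *Let $x^0\in Q$, and let $\alpha>0$ be arbitrary. Then the trajectory $x(t)$ of (2.1) stays in $Q$, and the following estimates hold.*

*(a) If $\gamma=3/t$ and $t_0=2$, then $f(x(t))-f^*\le 2E^0/t^2$.*

*(b) If $f$ is strongly convex with constant $\ell$, $\tau=\min(1,\sqrt{\alpha\ell})$, and $\gamma=2\tau-\tau^2$, then*
$$f(x(t))-f^*\le2(f(x^0)-f^*)e^{-\tau(t-t_0)}.$$

**Proof.** Since $T$ is Lipschitz, the solution exists for all $t\ge t_0$ and is unique. By the first equation, $x(t)$ is a weighted mean of $x^0$ and values of $T$. Hence $x(t)\in Q$.

Let $u=x+m$, $w=x-m$, and $S=\frac12(F(u)+F(w))$. Then $S\ge F(x)\ge0$ and

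$$\dot x=m-v,\qquad \dot m=-v-\gamma m,\qquad \dot w=(1+\gamma)m.$$

The quantity $\Delta=\langle g-\nabla F(w),m\rangle$ is nonnegative by monotonicity. Since $\dot u=2\dot x-\dot w$,

$$\dot S=\langle g,\dot x\rangle-\tfrac12(1+\gamma)\Delta .$$

Convexity gives, with $\ell=0$ in case (a),

$$S\le F(u)-\langle\nabla F(w),m\rangle\le\langle g,x-x^*\rangle+\Delta-\tfrac12\alpha\ell|u-x^*|^2 .$$

In case (a) set $\tau=2/t$. In both cases $\tau\le1$ and $2\tau\le1+\gamma$. Let $a=1/\tau$ and $z=x+am$. For $c=(1-\tau)x+\tau x^*\in Q$ we have

$$\dot x+\tau(x-x^*)=y-c=\tau(z-x^*)-v.$$

Therefore (2.3) yields

$$\dot S+\tau S\le\tau\langle v,z-x^*\rangle-\tfrac12\tau\alpha\ell|u-x^*|^2.\tag{2.4}$$

Consider $V=AS+\frac12|z-x^*|^2$, where $A=a(1+a)$.

In case (a), $\dot z=-(1+a)v$ and $\dot A=a+\frac12\le\tau A$. Thus (2.4) gives $\dot V\le0$. It remains to note that $V(2)=\alpha E^0/2$ and $A\ge t^2/4$.

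In case (b), $\dot z=\tau(u-z)-(1+a)v$. Using (2.4) and $2\langle u-z,z-x^*\rangle\le|u-x^*|^2-|z-x^*|^2$, we find

$$\dot V+\tau V\le\tfrac12\tau(1-A\alpha\ell)|u-x^*|^2\le0,$$

because $A\alpha\ell\ge1$. Finally, $\frac12\alpha\ell|x^0-x^*|^2\le F(x^0)$ implies $V(t_0)\le2AF(x^0)$. ∎

## 3. ITERATIVE ANALOG OF THE METHOD

The accelerated iterations of [7, 8] are analyzed for $\alpha\le1/L$. The scheme of [9] makes long steps, but it computes the gradient at one point and projects from another, so it is not expressed through $T$. The following analog of (2.1) uses only $T$.

Let $K\ge1$, and put

$$h=\frac1{2K},\qquad c_k=1+\frac{kh}2,\qquad a_k=h+(1-h)c_k,\qquad b_k=h(1+c_k).$$

Starting from $x_0=z_0=x^0$, compute

$$u_k=x_k+\frac{z_k-x_k}{a_k},\qquad x_{k+1}=x_k+h(T(u_k)-x_k),\qquad z_{k+1}=z_k+b_k(T(u_k)-u_k).\tag{3.1}$$

**Theorem 2.** *Let $K\ge1$ and $x^0\in Q$.*

*(a) The process (3.1) satisfies $x_k\in Q$ and $f(x_k)-f^*\le16K^2E^0/k^2$.*

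*(b) If $f$ is strongly convex and $\alpha\ell\le1$, then $\lceil14\sqrt{KL/\ell}\,\rceil$ steps at least halve $f-f^*$. Restarting therefore gives exponential convergence.*

*(c) If $\operatorname{diam}Q\le D$, then $k$ evaluations of $T$ suffice to find $x\in Q$ with $f(x)-f^*\le640LD^2\min(k,K)/k^2$.*

**Proof.** (a) Feasibility is evident. Put $m_0=0$, $m_k=(z_k-x_k)/c_{k-1}$, and

$$S_k=\tfrac12\big(F(x_k+m_k)+F(x_k-m_k)\big)\ge F(x_k)\ge0.$$

We omit the index $k$ and mark the index $k+1$ by a plus. Let $d=u-x$ and $\tau=h/a$. From (3.1),

$$x^+=x+h(d-v),\qquad m^+=(1-h)d-hv.$$

Moreover, $(1-2h)d=\lambda m$ with $0\le\lambda\le1-2\tau$. For $k=0$ take $\lambda=0$. For $k\ge1$ take $\lambda=(1-2h)c_{k-1}/a_k$ and observe that $(1-2h)c_{k-1}\le(1-2h)c_k\le a_k-2h$. Thus

$$x^++m^+=u-2hv,\qquad x^+-m^+=x-\lambda m.$$

Let $p=(1-2\tau)x+\lambda m+2\tau x^*$. This is a convex combination of $x\pm m$ and $x^*$, with weights $(1-2\tau\pm\lambda)/2$ and $2\tau$. The point $x-\lambda m$ is a convex combination of $x\pm m$, with weights $(1\mp\lambda)/2$. Hence

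$$F(p)+F(x-\lambda m)\le2(1-\tau)S.\tag{3.2}$$

By convexity and the Lipschitz condition,

$$F(u-2hv)\le F(p)+\langle g,u-2hv-p\rangle+2Kh^2|v|^2.\tag{3.3}$$

Since $a\ge1$, the point $\bar x=x+(x^*-x)/a$ lies in $Q$. Also,

$$u-2hv-p=2h(y-\bar x),\qquad y-\bar x=(z-x^*)/a-v.$$

Combining (3.2), (3.3), and (2.3), and using $Kh=1/2$, we obtain

$$S^+\le(1-\tau)S+\tau\langle v,z-x^*\rangle-\tfrac h2|v|^2 .$$

Multiply this by $A_k=b_k/\tau=a_k(1+c_k)$. Since $z^+=z-bv$ and $b\le a$,

$$A_kS_{k+1}+\tfrac12|z_{k+1}-x^*|^2\le B_kS_k+\tfrac12|z_k-x^*|^2,$$

where $B_k=A_k-b_k=(1-h)c_k(1+c_k)$. Next,

$$B_{k+1}-B_k\le\tfrac h2\big(1+2c_k+\tfrac h2\big)\le b_k,$$

so $B_{k+1}\le A_k$. Therefore $B_kS_k\le B_0F(x^0)+\frac12|x^0-x^*|^2\le\alpha E^0/2$. The estimate follows from $B_k\ge k^2/(32K^2)$.

(b) In this case $E^0\le6(f(x^0)-f^*)/(\alpha\ell)$. Apply (a).

(c) Begin with the steps $x_{i+1}=x_i+h_i(T(x_i)-x_i)$, where $h_i=2/(i+2)$, as in the conditional gradient method [10, 11]. For $u=x_i$, convexity and (2.3) give

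$$\langle g,v\rangle\ge F(x_i)-\langle v,y-x^*\rangle\ge F(x_i)-D^2/4.$$

Hence $e_i=F(x_i)-D^2/4$ satisfies $e_{i+1}\le(1-h_i)e_i+Kh_i^2D^2/2$. By induction, $e_i\le2KD^2/(i+2)$ for $i\ge1$.

If $k\le4K$, then $F(x_k)\le3KD^2/k$, which suffices. Otherwise stop after $\lceil K\rceil\le k/2$ steps and spend the remaining evaluations on (3.1). At its starting point $\alpha E^0\le10D^2$, so (a) gives $F\le640K^2D^2/k^2$. ∎

## 4. LOWER BOUNDS FOR ALL METHODS GENERATED BY THE MAPPING $T$

A *method with $k$ evaluations* is a deterministic rule that knows the numerical parameters and a feasible point $x^0=0$. It chooses $k$ points of $R^n$ in turn, receives the value of $T$ at each, and returns a point $\hat x$. It has no other access to $f$ or $Q$. This includes explicit discretizations of differential equations of any order, with variable coefficients, in which the problem enters only through $T$.

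If the gradient and the projection are available separately, the optimal rate is $LD^2/k^2$ [7, 8, 12]. If $Q$ is accessible only through linear minimization, it is $LD^2/k$ [11, 13]. The latter lower bound relies on revealing a simplex one vertex at a time. It does not carry over to $T$, because a projection averages nearly tied vertices and so reveals many at once. Acceleration is also known to be impossible for general Bregman methods [14], which have a different function class and oracle.

We use the classical chain and rotation argument [12, 15], together with smoothing of a piecewise linear function as in [16]. The new element is a recursive construction that delays each link of the chain by almost $K$ evaluations.

**Theorem 3.** *For every $\delta\in(0,1)$ there is $c(\delta)>0$ with the following property. Let $K\ge1$, $k\ge1$, $D>0$, and let $n$ be sufficiently large. For every method with $k$ evaluations there is a problem (1.1) with $\operatorname{diam}Q\le D$ on which*

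$$f(\hat x)-f^*\ge c(\delta)LD^2\min(k,K)^{1-\delta}/k^2.$$

The proof needs two lemmas. A *gate of length $N$* consists of:

- a finite index set $I$, with weights $\theta_i>0$ and ranks $\operatorname{rk}i\in\{1,\dots,N\}$;
- a convex function $P$ on $R^I$;
- a polytope $\Omega\subseteq[0,1]^I$ containing $0$.

Write $\sigma(\nu)=\max_{\omega\in\Omega}\langle\nu,\omega\rangle$. This function is nondecreasing in each coordinate.

**Lemma 1.** *For each integer $d\ge0$ there is $C=C(d)\ge4$ such that, for every integer $b\ge2$, some gate of length $N=b^d$ has the following properties.*

*(i) $P$ is the maximum of finitely many pieces $\beta-\langle w,\zeta\rangle$, one of which is zero. Each piece satisfies $\beta\ge0$, $0\le w_i\le C\theta_i$, and $\sigma(w)\le C$. Also, $2\le P(0)\le C(b\log_2b)^d$.*

*(ii) Let $0\le m<N$, and let $\zeta_i\in[0,1]$ whenever $\operatorname{rk}i>m$. Suppose that*

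$$w\in-\partial P(\zeta),\qquad 0\le w_i-\nu_i\le\frac{\theta_i}{Cb}\quad(i\in I).$$

*Then $\sigma(\nu)\ge1$, and every $\omega\in\Omega$ attaining $\sigma(\nu)$ vanishes on all ranks greater than $m+1$.*

One may regard $w$ as prices set by the function, from which the set selects its best point. The error $w-\nu$ will be the difference between projection and linear maximization. Its permitted relative size is of order $1/b$, although $b^d$ ranks must be kept in order.

**Proof.** For $d=0$ take one coordinate, with $\theta=1$, $P(\zeta)=\max(4-2\zeta,0)$, $\Omega=[0,1]$, and $C=4$.

Given a gate for $d$, we construct one for $d+1$ with the constant $C'=60C^2$.

*Construction.* Let $J$ be the least integer with $2^J\ge8b$, and put $H=2+3(J+1)P(0)$. A *block* consists of a head coordinate $\xi$ and copies $\zeta^0,\dots,\zeta^J$ of the old coordinates. The head has weight $1$, and the coordinate $i$ of copy $r$ has weight $2^{-r}\theta_i$. Define

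$$\hat P=\max_{0\le\lambda\le1}\Big\{(1-\lambda)(H-\xi)+3\sum_{r=0}^J\min(\lambda,2^{-r})P(\zeta^r)\Big\}.\tag{4.1}$$

Let $e$ be the unit vector of the head, and let $\Omega^r$ be the polytope of copy $r$. Let $\hat\Omega$ be the convex hull of $e$ and the sets $(1-2^{-r})e+\Omega^r$. With $\nu_*$ denoting the head component, its support function is

$$\hat\sigma(\nu)=\max\Big\{\nu_*,\ \max_r\big[(1-2^{-r})\nu_*+\sigma(\nu^r)\big]\Big\}.\tag{4.2}$$

The new gate has $b$ blocks. Its function $P'$ is the sum of their functions (4.1) with the coefficients $c_j=3-j/b\in[2,3]$, $j=1,\dots,b$. Its polytope is the convex hull of their polytopes. In block $j$ the head has rank $(j-1)N+1$, and the old ranks are increased by $(j-1)N$.

*Property (i).* The maximum in (4.1) is attained at one of the breakpoints $0,2^{-J},\dots,\frac12,1$. A piece of $\hat P$ is obtained by choosing a breakpoint and a piece in each copy. The choice $\lambda=1$ with zero pieces gives zero. Consequently, the pieces of $P'$ have nonnegative intercepts and satisfy the required bounds with the constant $3+9C\le C'$.

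If all coordinates of a block lie in $[0,1]$, then $P(\zeta^r)\le P(0)$, and the expression in (4.1) strictly decreases in $\lambda$. Hence

$$\hat P=H-\xi,\qquad-\partial\hat P=\{e\}\quad\text{on such a block}.\tag{4.3}$$

In particular $2\le P'(0)\le3bH$. Since $J+1\le6\log_2b$, property (i) follows.

*Property (ii).* Write $m=(j-1)N+m'$ with $0\le m'<N$. All later blocks satisfy (4.3), so on each of them $\hat\sigma\le c_j-1/b$.

In block $j$ every $\zeta^r$ satisfies the hypothesis of (ii) with $m'$. Therefore $P(\zeta^r)>0$, since otherwise $w=\nu=0$ would contradict (ii) for the old gate. The expression in (4.1) is then concave in $\lambda$, with a strict change of slope at every interior breakpoint. Its maximizers lie between two neighboring breakpoints, where all the coefficients are affine in $\lambda$. By the rule for the subdifferential of a maximum, there is $\lambda\in[0,1]$ such that in this block

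$$w_*=c_j(1-\lambda),\qquad w^r\in-a_r\,\partial P(\zeta^r),\qquad a_r=3c_j\min(\lambda,2^{-r}).$$

Note that $\nu_*\ge w_*-1/(4b)$.

Call copy $r$ *live* if $a_r\ge2^{-r}/(2C)$. For a live copy,

$$0\le\frac{w_i^r-\nu_i^r}{a_r}\le\frac{2C\theta_i}{C'b}\le\frac{\theta_i}{Cb}.$$

By the induction hypothesis, $\sigma(\nu^r)\ge a_r$, and the maximizers in this copy use only old ranks up to $m'+1$.

We claim that $\hat\sigma>c_j-1/b$ on block $j$. If $\lambda\le2^{-J}$, then $\nu_*\ge c_j-5/(8b)$. Otherwise choose $r$ with $2^{-r}\le\lambda\le2^{1-r}$. This copy is live, and its term in (4.2) is at least

$$c_j\big[(1-2^{-r})(1-\lambda)+3\cdot2^{-r}\big]-\frac1{4b}\ge c_j-\frac1{4b}.$$

The claim follows. Thus the new support function exceeds $1$, and no later block attains it.

If copy $r$ is not live, then $\lambda<1/2$, so $\nu_*\ge1/2$. Hence $\sigma(\nu^r)\le Ca_r<2^{-r}\nu_*$, and its term in (4.2) is smaller than $\nu_*$.

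Every maximizer is therefore a convex combination of points of earlier blocks, the vector $e$ of block $j$, and maximizers over the sets $(1-2^{-r})e+\Omega^r$ for live copies of block $j$. All of these vanish on ranks greater than $m+1$. ∎

We now turn a gate into a link of a chain. Put

$$B=P(0),\qquad\rho_i=\sqrt{\theta_i/(2C^2b)},\qquad\Lambda=32C^3bB.$$

For $X=(t_-,s,t,\chi)\in R^3\times R^I$, let $a(X)=|t_--s|+|s-t|$ and

$$p(X)=\max_{(\beta,w)}\frac{a(X)-2\sum_iw_i\chi_i/\rho_i}{1-\beta/(2B)},\qquad 
\Phi(X)=\min_{X'}\Big\{\tfrac12p(X')^2+\tfrac\Lambda2|X-X'|^2\Big\},\tag{4.4}$$

where the maximum is over the pieces of $P$. The denominators lie in $[\frac12,1]$. The function $p$ is convex and positively homogeneous, and $p\ge a$. Hence $\Phi$ is convex and positively homogeneous of degree two, and $\nabla\Phi$ is $\Lambda$-Lipschitz. Since $a$ is $\sqrt6$-Lipschitz and $\Lambda\ge6$,

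$$\Phi\ge\frac{a^2}{2(1+6/\Lambda)}\ge\frac{a^2}4,\qquad\qquad\Phi\le2a^2\quad\text{if }\chi=0.\tag{4.5}$$

In the variables $(s,t,\chi)$, let $\mathcal C$ be the polyhedral cone generated by $(1,1,0)$ and the vectors $(1,0,\rho\omega)$, $\omega\in\Omega$. Here $(\rho\omega)_i=\rho_i\omega_i$.

Take $M$ links with variables $(s_j,t_j,\chi^j)$, and set $t_0=1$. For $\Gamma\ge1$ and $0\le\varepsilon\le1$ define

$$\alpha f=\sum_{j=1}^M\Big[\Gamma\,\Phi(t_{j-1},s_j,t_j,\chi^j)+\tfrac12|\chi^j|^2+\tfrac\varepsilon2(s_j^2+t_j^2)\Big].\tag{4.6}$$

Each variable enters at most two terms $\Phi$, so the gradient of (4.6) is $3\Gamma\Lambda$-Lipschitz.

Give $s_j$, $\chi_i^j$, and $t_j$ the ranks $1$, $\operatorname{rk}i$, and $N+1$, respectively, each increased by $(j-1)(N+1)$. Let $V_m$ be the space of vectors vanishing on ranks greater than $m$.

**Lemma 2.** *Let $f$ be given by (4.6), and let $Q$ be $\mathcal C^M$ or its intersection with a ball centered at $0$. Then $T(V_m)\subseteq V_{m+1}$ for all $m\ge0$.*

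**Proof.** The projection onto the intersection of a cone with such a ball is a multiple of the projection onto the cone. So we may take $Q=\mathcal C^M$, for which the projection acts on each link separately.

Let $x\in V_m$, where $m=(j-1)(N+1)+m'$, $j\le M$, and $0\le m'\le N$. Then $t_j=0$, and every term $\Phi$ after the $j$th is evaluated at its minimum point $0$. Thus $T(x)$ vanishes in the later links. This settles the case $m'=N$.

Let $m'<N$. Denote by $X$ the argument of the $j$th term and by $X'$ its minimizer in (4.4), and write $p=p(X')$. Then

$$\nabla\Phi(X)=\Lambda(X-X')\in p\,\partial p(X').$$

Let $z$ be the part of $x-\alpha\nabla f(x)$ in link $j$. If $p=0$, then $X'=X$ and $s_j=t_j=0$. In that case $z=0$, and there is nothing to prove.

Suppose that $p>0$. A piece is active in (4.4) at $X'$ exactly when it is active for $P$ at the point $\zeta_i=4B\chi_i'/(p\rho_i)$. Consequently, for some $q\in[p,2p]$ and $w\in-\partial P(\zeta)$,

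$$|\partial_s\Phi|\le2q,\qquad|\partial_t\Phi|\le q,\qquad\partial_{\chi_i}\Phi=-2qw_i/\rho_i .$$

If $\operatorname{rk}i>m'$, then $\chi_i=0$, and so

$$0\le\zeta_i=\frac{8Bqw_i}{p\Lambda\rho_i^2}\le\frac{32C^3bB}{\Lambda}=1.\tag{4.7}$$

Also, $|s_j|=|s_j-t_j|\le p+3q/\Lambda\le2q$. With $\bar q=\Gamma q$, we obtain

$$z_s\le4\bar q,\qquad z_t\le\bar q,\qquad z_i=2\bar qw_i/\rho_i.$$

Write $\pi_{\mathcal C}(z)=\tau(1,1,0)+\mu(1,0,\rho\omega)$, where $\tau,\mu\ge0$ and $\omega\in\Omega$. Put

$$\eta=z-\pi_{\mathcal C}(z),\qquad\nu_i=\frac{\rho_i\eta_i}{2\bar q}=w_i-\frac{\mu\rho_i^2\omega_i}{2\bar q}.$$

The vector $\eta$ has a nonpositive product with every generator of $\mathcal C$. The product is zero for a generator used with a positive coefficient.

If $\mu>0$, then

$$0=\eta_s+2\bar q\langle\nu,\omega\rangle\le4\bar q-\mu+2C\bar q.$$

Hence in all cases $\mu\le4C\bar q$, and $0\le w_i-\nu_i\le\theta_i/(Cb)$. Together with (4.7), this allows us to apply Lemma 1. It gives $\eta_s\le-2\bar q\sigma(\nu)\le-2\bar q$. Since $\eta_t\le\bar q$, we have $\eta_s+\eta_t<0$, and therefore $\tau=0$.

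Finally, if $\mu>0$, then $\omega$ attains $\sigma(\nu)$, so it vanishes on ranks greater than $m'+1$. ∎

**Proof of Theorem 3.** First we pass from the property $T(V_m)\subseteq V_{m+1}$ to arbitrary methods. Let a problem in $R^{n_0}$ have this property, and let $n\ge n_0+k+1$. For a linear isometry $U:R^{n_0}\to R^n$, consider

$$f_U(x)=f(U^\top x)+\frac1{2\alpha}|x-UU^\top x|^2,\qquad Q_U=UQ.$$

Its mapping is $x\mapsto UT(U^\top x)$. The Lipschitz constant $L$ is preserved because $K\ge1$.

We define $U$ while the method runs. After the $i$th point is chosen, map the basis vectors of rank $i$ to orthonormal vectors that are orthogonal to all previous images and to the first $i$ points. Then $U^\top$ sends the $i$th point into $V_{i-1}$, and the answer depends only on the part of $U$ already defined. At the end, choose the remaining images orthogonal also to $\hat x$. This ensures that

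$$U^\top\hat x\in V_k.\tag{4.8}$$

Now fix $d$ with $4/(d+2)\le\delta$. By Lemma 1, $3\Lambda\le C_1b^{d+2}$, where $C_1\ge1$ depends only on $d$. Let $k_0=\min(k,K)$.

Suppose first that $k_0\ge2^{d+2}C_1$. Choose

$$b=\big\lfloor(k_0/C_1)^{1/(d+2)}\big\rfloor,\qquad\Gamma=K/k_0,\qquad\varepsilon=0,\qquad M=\lceil k/N\rceil.\tag{4.9}$$

Then $3\Gamma\Lambda\le K$ and $c_1k_0^{d/(d+2)}\le N\le k$, with $c_1=c_1(d)>0$. In particular, $M\le2k/N$.

Let $Q$ be the intersection of $\mathcal C^M$ with the ball of radius $\sqrt{2M}$. Its diameter is at most $D_0=\sqrt{8M}$. The point $s_j=t_j=1$, $\chi^j=0$ is feasible, so $f^*=0$. On $V_k$ we have $t_M=0$, and (4.5) gives

$$\alpha f\ge\frac\Gamma4\sum_{j=1}^M(t_{j-1}-t_j)^2\ge\frac{\Gamma}{4M}=\frac{\Gamma D_0^2}{32M^2}\ge\frac{KD_0^2N^2}{128\,k_0k^2}\ge\frac{c_1^2}{128}\,KD_0^2\,\frac{k_0^{1-\delta}}{k^2}.$$

Suppose now that $k_0<2^{d+2}C_1$. Then the classical chain suffices. Take $\alpha f=\frac K8\sum_{j=1}^{k+1}(t_{j-1}-t_j)^2$, with $t_0=1$ and $t_j$ of rank $j$, on the ball of radius $\sqrt{k+1}$. Here $T(V_m)\subseteq V_{m+1}$, $f^*=0$, and $D_0^2=4(k+1)$. On $V_k$ we have $\alpha f\ge KD_0^2/(128k^2)$.

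In either case, replace $f(x)$ and $Q$ by $r^2f(x/r)$ and $rQ$, where $r=D/D_0$, and apply (4.8). ∎

Theorems 2(c) and 3 prove (1.2). The same chain limits the exponent of convergence for strongly convex functions.

**Theorem 4.** *For every $\delta\in(0,1)$ there are $K(\delta)$ and $C_2(\delta)$ with the following property. Let $K\ge K(\delta)$, $0<\alpha\ell\le1/2500$, $k\ge1$, and let $n$ be sufficiently large. For every method with $k$ evaluations there is a problem (1.1), with $f$ strongly convex with constant $\ell$ and $x^*\ne x^0$, on which*

$$|\hat x-x^*|^2\ge c\,|x^0-x^*|^2\exp\Big(-\frac{C_2(\delta)K^\delta k}{\sqrt{KL/\ell}}\Big).$$

*Here $c>0$ is an absolute constant.*

**Proof.** Take $d$ as above and $K(\delta)=2^{d+2}C_1$. Choose $b$ as in (4.9), with $k_0$ replaced by $K$. Then $3\Lambda\le K$ and $N\ge c_1K^{1-\delta}$. In (4.6) set $\Gamma=1$ and $\varepsilon=\alpha\ell$, and let $Q=\mathcal C^M$.

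By homogeneity, the minimum of (4.6) for $i$ links with input $t_0\ge0$ equals $\kappa_it_0^2$, where $\kappa_0=0$. Evaluating (4.6) at $s_j=t_j=(1-\sqrt\varepsilon)^j$, $\chi^j=0$, and using (4.5), we get $\kappa_i\le3\sqrt\varepsilon$. Since $\alpha f(x)\ge\varepsilon|x|^2/2$, it follows that $|x^*|^2\le6/\sqrt\varepsilon$.

Suppose that $t_{j-1}^*>0$, and let $r=t_j^*/t_{j-1}^*\ge0$. Compare the solution with the choice $s_j=t_j=t_{j-1}^*$, $\chi^j=0$, continued optimally. This gives

$$\tfrac14(1-r)^2+\kappa_{M-j}r^2\le\varepsilon+\kappa_{M-j}.$$

If $r<1$, then $(1-r)^2\le4\varepsilon+24\sqrt\varepsilon(1-r)$. Thus in all cases $r\ge1-25\sqrt\varepsilon\ge e^{-50\sqrt\varepsilon}$. By induction, $t_j^*\ge e^{-50j\sqrt\varepsilon}$.

Take $M=\lfloor k/N\rfloor+\lceil1/\sqrt\varepsilon\rceil$. The last $\lceil1/\sqrt\varepsilon\rceil$ coordinates $t_j$ vanish on $V_k$. Hence for $x\in V_k$,

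$$|x-x^*|^2\ge\varepsilon^{-1/2}e^{-100M\sqrt\varepsilon}\ge\tfrac16e^{-200}|x^*|^2e^{-100k\sqrt\varepsilon/N}.$$

The passage to $f_U$ preserves strong convexity with constant $\ell$. It remains to apply (4.8) and the identity $K/\sqrt\varepsilon=\sqrt{KL/\ell}$. ∎

We can now return to the comparison of first- and second-order methods made in [1]. In continuous time, the rate $1/t^2$ is available for every step length. When evaluations of $T$ are counted, a long step has a price. Under the conditions of Theorem 4, each halving of the error costs about $\sqrt{\alpha L}\,\sqrt{L/\ell}$ evaluations in the worst case, up to a factor $K^\delta$, and the restarted process (3.1) attains this order. This cost approaches the unaccelerated order $L/\ell$ as $\alpha$ grows to a fixed fraction of $1/\ell$. We do not know whether the lower bounds hold with $\delta=0$, and we have not treated randomized methods.

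## LITERATURE CITED

1. A.S. Antipin, Differential Equations, 30, No. 9, 1365–1375 (1994).
2. H. Attouch and F. Alvarez, in: Optimization, Lecture Notes in Economics and Mathematical Systems, 481, Berlin, 25–35 (2000).
3. R.I. Boţ and E.R. Csetnek, SIAM J. Control Optim., 54, No. 3, 1423–1443 (2016).
4. W. Su, S. Boyd, and E.J. Candès, J. Mach. Learn. Res., 17, No. 153, 1–43 (2016).
5. M. Muehlebach and M.I. Jordan, Proc. Mach. Learn. Res., 97, 4656–4662 (2019).
6. I.K. Ozaslan and M.R. Jovanović, Accelerated Forward-Backward and Douglas-Rachford Splitting Dynamics, arXiv:2407.20620 (2024).
7. Yu.E. Nesterov, Dokl. Akad. Nauk SSSR, 269, No. 3, 543–547 (1983).
8. A. Beck and M. Teboulle, SIAM J. Imaging Sci., 2, No. 1, 183–202 (2009).
9. A. Auslender and M. Teboulle, SIAM J. Optim., 16, No. 3, 697–725 (2006).
10. M. Frank and P. Wolfe, Naval Res. Logist. Quart., 3, 95–110 (1956).
11. M. Jaggi, Proc. Mach. Learn. Res., 28, No. 1, 427–435 (2013).
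12. A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, New York (1983).
13. G. Lan, The Complexity of Large-Scale Convex Programming under a Linear Optimization Oracle, arXiv:1309.5550 (2013).
14. R.-A. Dragomir, A.B. Taylor, A. d'Aspremont, and J. Bolte, Math. Program., 194, 41–83 (2022).
15. Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, Math. Program., 184, 71–120 (2020).
16. C. Guzmán and A. Nemirovski, J. Complexity, 31, No. 1, 1–14 (2015).
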